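# Nearly Tight Complexity of Generalized-Smooth Bilevel Optimization with Nonconvex Lower-Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bilevel problems in machine learning have a nonconvex lower level and gradients that are not globally Lipschitz. Zhang, Huang and Huang (2025) studied such problems under generalized smoothness of order $\rho\in[0,1]$. They stated complexities of $O(\epsilon^{-4})$ with exact gradients and $O(\epsilon^{-9})$ with stochastic gradients, treating a bound $M$ on the lower-level gradient along the iterates as a constant. We give a rescaled penalty normalized gradient method that improves these bounds to $O((1+M)^\rho\epsilon^{-3})$ and $\tilde O((1+M)^\rho\epsilon^{-7})$, under a level-set condition on the starting point. We then remove $M$. For $\rho<1$ the method needs $O(\epsilon^{-3-\rho/(1-\rho)})$ exact or $\tilde O(\epsilon^{-7-\rho/(1-\rho)})$ stochastic gradients, and for $\rho=1$ it needs $\exp(O(1/\epsilon))$. We prove lower bounds for all randomized algorithms that match up to logarithmic factors when $\rho<1$, and up to the constant in the exponent when $\rho=1$. Thus generalized smoothness changes the complexity exponent of bilevel optimization, in contrast to single-level optimization.

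## 1. Introduction

We consider the bilevel problem

$$\min_{x\in\mathbb R^{d_x},\;y\in y^*(x)} f(x,y)\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

Both objectives are continuously differentiable and generalized-smooth, and $g(x,\cdot)$ is only weakly convex. In the stochastic version, $f=\mathbb E[F(\cdot\,;\xi)]$ and $g=\mathbb E[G(\cdot\,;\zeta)]$ are accessed through samples.

If $g(x,\cdot)$ is strongly convex, one can differentiate through $y^*(x)$ (Ghadimi & Wang, 2018). For a weakly convex lower level, Gao et al. (2023) and Liu et al. (2024) instead use the reformulation

$$\min_{x,y}f(x,y)\quad\text{s.t.}\quad g(x,y)-v_\gamma(x,y)\le0,\qquad v_\gamma(x,y)=\min_\theta\Big\{g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma}\Big\}.\tag{2}$$

Zhang et al. (2025) extended this approach to objectives whose curvature may grow like the $\rho$-th power of the gradient norm. Their main theorem gives the rate $O(T^{-1/4})$ for both the penalty residual and the constraint violation in (2). Its constants involve a quantity $M$, the size of $\nabla_x g$ along the run, which their assumptions do not bound.

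This dependence matters. In single-level optimization, descent bounds the gradient and therefore the curvature. In (2), the constraint is unchanged when any function of $x$ is added to $g$, so descent gives no control of $\nabla_xg$. In this paper we improve the rate and determine the worst-case cost of this lack of control.

*Table 1.* Gradient evaluations needed to make the residual and the constraint violation at most $\epsilon$. **S** and **GS** denote standard and generalized smoothness. IVSP uses a different criterion, described in Section 2.2.

| Result | Setting | Deterministic | Stochastic |
|---|---|---|---|
| MEHA (Liu et al., 2024) | S | $O(\epsilon^{-4})$ | – |
| IVSP (Alcantara et al., 2026) | S, compact domain, constraint qualification | $\tilde O(\epsilon^{-3})$ | – |
| PNGBiO, S-PNGBiO (Zhang et al., 2025) | GS, $M$ constant | $O(\epsilon^{-4})$ | $O(\epsilon^{-9})$ |
| This paper | GS, $M$ constant | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-7})$ |
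| This paper | GS, $\rho<1$, no bound on $M$ | $\tilde\Theta(\epsilon^{-3-\frac{\rho}{1-\rho}})$ | $\tilde\Theta(\epsilon^{-7-\frac{\rho}{1-\rho}})$ |
| This paper | GS, $\rho=1$, no bound on $M$ | $e^{\Theta(1/\epsilon)}$ | $e^{\Theta(1/\epsilon)}$ |

Our contributions are the following.

1. We give a Hessian/Jacobian-free method, single-loop after initialization, that reaches residual $\epsilon$ and violation $\delta$ with $O((1+M)^\rho\delta^{-1}\epsilon^{-2})$ gradients. We also give a stochastic version.
2. We bound $M$ in advance, so that the guarantees depend only on the constants in the assumptions.
3. We prove nearly matching lower bounds, jointly in $\epsilon$, $\delta$ and the noise level. In particular, no algorithm has a uniform $O(\epsilon^{-4})$ guarantee when $\rho>1/2$.

## 2. Related Work

### 2.1. Generalized smoothness condition

Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. Chen et al. (2023) introduced the version with exponent $\rho$ and showed that it preserves the single-level complexity exponents. Li et al. (2023) analyzed a broader class by bounding gradients through function gaps, an idea we use for $f$. Liang & Luo (2026) study the stochastic single-level complexity. Hao et al. (2024) and Gong et al. (2024) treat bilevel problems with a generalized-smooth upper level and a smooth, strongly convex lower level.

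### 2.2. Bilevel optimization with nonconvex lower-level

Kwon et al. (2023) analyze penalty methods under a proximal error bound. MEHA (Liu et al., 2024) and PNGBiO (Zhang et al., 2025) need no error bound, and they are the closest works to ours. Lu (2025) gives a stochastic primal-dual method for a relaxation of (2). Alcantara et al. (2026) obtain $\tilde O(\epsilon^{-3})$ for the full KKT system of a fixed relaxation of (2), including complementarity. They assume compact domains, Lipschitz gradients and a constraint qualification. Cao et al. (2025) study nonconvex simple bilevel problems with a criterion that, like ours, leaves the multiplier free.

### 2.3. Oracle lower bounds

We use the zero-chain and random rotation framework of Carmon et al. (2020). We also use the Bernoulli oracle and the smoothed tail indicators of Arjevani et al. (2023). The hard functions in those papers have gradients of order $\sqrt N$ for a chain of length $N$. That is too large for our purpose, so we construct a chain with bounded gradients. Kornowski (2026) gives tight lower bounds for Goldstein stationarity of Lipschitz functions. Bilevel lower bounds with a strongly convex lower level appear in Kwon et al. (2024) and Ji (2025).

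## Notation

We write $u=(x,y)$, and $\nabla_1,\nabla_2$ for the partial gradients. Norms are Euclidean or spectral, $t_+=\max\{t,0\}$, and $\operatorname{Lip}$ denotes a Lipschitz constant. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 3. Preliminaries

A continuous map $\mathcal V$ is **$(L,\rho)$-Lipschitz** if, for all $u,u'$,

$$\|\mathcal V(u)-\mathcal V(u')\|\le L\Big(1+\max_{w\in[u,u']}\|\mathcal V(w)\|\Big)^\rho\|u-u'\|.$$

Let $h=g-v_\gamma\ge0$, and let $\theta^*(u)$ be the minimizer that defines $v_\gamma(u)$. The residual of Liu et al. (2024) and Zhang et al. (2025) is

$$R_c(u)=\|\nabla f(u)+c\nabla h(u)\|.$$

We call $u$ **$(\epsilon,\delta)$-stationary** if $h(u)\le\delta$ and $R_c(u)\le\epsilon$ for some $c\ge0$. Our method uses an explicit $c$, while our lower bound allows any $c$.

By Lemma A.2, $h(u)=0$ exactly when $\nabla_2g(u)=0$. As in the earlier works, the criterion therefore certifies lower-level stationarity rather than global optimality.

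## 4. Rescaled Penalty Normalized Gradient Methods

We use the direction of MEHA and the normalization of PNGBiO, with two changes. First, the penalty is fixed after a lower-level warm start, as is common in penalty methods (see Lu & Mei, 2024). Second, the step length is divided by $(1+\|\nabla_1g\|)^\rho$.

With $L,\gamma,\Delta$ as in Section 5, set

$$\ell=4L+\frac1\gamma,\quad A=2\gamma\ell,\quad K=4L(1+8L\Delta)+(A+2)\ell,\quad \alpha=\min\Big\{\frac1{4K},\frac1{64A^3\ell}\Big\},$$

$$\eta=\frac1{A\ell},\quad c=\frac{2\Delta}\delta,\quad \epsilon_1=\sqrt{\frac{\delta}{2\gamma}},\quad e_f=\frac\epsilon{16},\quad e_g=\frac{\epsilon}{64Ac}.$$

Define

$$D(u,\theta)=\nabla f(u)+c\Big(\nabla_1g(u)-\nabla_1g(x,\theta),\ \nabla_2g(u)+\frac{\theta-y}\gamma\Big),$$

$$\mathcal T(u,\theta)=\theta-\eta\Big(\nabla_2g(x,\theta)+\frac{\theta-y}\gamma\Big).$$

A hat means that $\nabla f$ and $\nabla g$ are replaced by estimates with errors at most $e_f$ and $e_g$. Exact gradients are a special case.

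**Algorithm 1** (R-PNGBiO). Input: $(x^0,\bar y)$, $\epsilon$, $\delta$.

1. Start from $y=\bar y$. While $v=\hat\nabla_2g(x^0,y)$ has norm above $3\epsilon_1/4$, set $y\leftarrow y-\frac{\epsilon_1}{8L}\frac v{\|v\|}$. Call the result $y^0$.
2. Start from $\theta=y^0$ and apply $\theta\leftarrow\hat{\mathcal T}(u^0,\theta)$ exactly $\lceil2A^2\log\frac{4c\ell}{L\epsilon}\rceil$ times. Call the result $\theta^0$.
3. For $t=0,1,\dots$, compute $d^t=\hat D(u^t,\theta^t)$. If $\|d^t\|\le3\epsilon/4$, return $(u^t,\theta^t)$. Otherwise set

$$\alpha_t=\frac{\alpha\epsilon}{c\,(1+\|\hat\nabla_1g(u^t)\|)^\rho},\qquad u^{t+1}=u^t-\alpha_t\frac{d^t}{\|d^t\|},\qquad\theta^{t+1}=\hat{\mathcal T}(u^t,\theta^t).$$

The stochastic version uses the robust mean estimator of Nemirovski & Yudin (1983).

**Algorithm 2** (SR-PNGBiO). Given a variance bound $\sigma^2$ and $\beta\in(0,1)$, run Algorithm 1. Form its $k$-th gradient estimate, with target error $e\in\{e_f,e_g\}$, as follows.

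1. Draw $J_k=\lceil8\log(2k^2/\beta)\rceil$ independent batch means, each from $\lceil1+36\sigma^2/e^2\rceil$ fresh samples.
2. Return a batch mean that is within $2e/3$ of more than half of them. If none exists, return the first.

## 5. Convergence Analysis

The proofs are in Appendix A. The constants $L,\kappa,\gamma,\Delta$ are positive and $\rho\in[0,1]$.

**Assumption 5.1.** $f^*=\inf f>-\infty$.

**Assumption 5.2.** $\nabla f$ is $(L,1)$-Lipschitz.

**Assumption 5.3.** $\nabla_1g$ is $(L,\rho)$-Lipschitz and $\nabla_2g$ is $(L,1)$-Lipschitz.

**Assumption 5.4.** $g(x,\cdot)+\frac\kappa2\|\cdot\|^2$ is convex for each $x$, and $\gamma\le1/(2\kappa)$.

**Assumption 5.5.** Every $y$ with $g(x^0,y)\le g(x^0,\bar y)$ satisfies

$$g(x^0,\bar y)-g(x^0,y)\le\Delta,\qquad f(x^0,y)-f^*\le\Delta,\qquad\|\nabla_1g(x^0,y)\|\le\Delta.$$

Assumptions 5.1–5.4 follow from the hypotheses of Zhang et al. (2025, Theorem 5.5). They are weaker, since only $\nabla_1g$ must have exponent $\rho$ and weak convexity is needed only in $y$.

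Assumption 5.5 is additional. It holds whenever the single level set $\{y:g(x^0,y)\le g(x^0,\bar y)\}$ is bounded. We use it only to find one point with $f+ch\le f^*+2\Delta$ and $\|\nabla_1g\|\le\Delta$. The feasibility argument of Zhang et al. (2025) instead takes a bound on the penalized objective for granted at every iterate.

Some condition of this kind is necessary. Let $g$ be smooth and convex, equal to $-y$ for $y\le Y$, and turn upward afterwards. For large $Y$, a given algorithm with a fixed budget stays in the region where $h=\gamma/2$.

Below, $\delta_0=\min\{\Delta,\ \Delta^2/\gamma,\ \gamma/4,\ 1/(256\gamma L^2)\}$. Hidden constants depend only on $L,\kappa,\gamma,\Delta,\rho$.

### 5.1. Deterministic Setting

**Theorem 5.6.** *Suppose Assumptions 5.1–5.5 hold, $0<\epsilon\le1$ and $0<\delta\le\delta_0$. Then Algorithm 1 returns $(u,\theta)$ with*

$$R_c(u)\le\epsilon,\qquad h(u)\le\delta,\qquad\|\theta-\theta^*(u)\|\le\frac{\epsilon\delta}{32\ell\Delta}.$$

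*It uses $O((1+M)^\rho\,\delta^{-1}\epsilon^{-2})$ gradient estimates, where $M=\max_t\|\nabla_1g(u^t)\|$. Moreover,*

$$(1+M)^\rho\le\begin{cases}\big((1+\Delta)^{1-\rho}+8(1-\rho)L\Delta/\epsilon\big)^{\rho/(1-\rho)},&\rho<1,\\[2pt](1+\Delta)\,e^{8L\Delta/\epsilon},&\rho=1.\end{cases}\tag{3}$$

*Remark 5.7.* Take $\delta=\epsilon$ and treat $M$ as a constant. After $T$ gradient evaluations, the three errors are $O(T^{-1/3})$, $O(T^{-1/3})$ and $O(T^{-2/3})$. The corresponding rates of Zhang et al. (2025) are $O(T^{-1/4})$, $O(T^{-1/4})$ and $O(T^{-1/2})$.

The iterates stay in $\{f\le f^*+2\Delta\}$, so $M$ is indeed independent of $\epsilon$ and $\delta$ when $f$ is coercive. With no bound on $M$ and $\rho<1$, (3) gives the rate $O(T^{-(1-\rho)/(3-2\rho)})$.

### 5.2. Stochastic Setting

**Assumption 5.8.** The stochastic gradients of $f$ and $g$ are unbiased and have variance at most $\sigma^2$.

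**Theorem 5.9.** *Add Assumption 5.8 to the hypotheses of Theorem 5.6. With probability at least $1-\beta$, Algorithm 2 satisfies all conclusions of that theorem and uses*

$$O\Big(n\Big(1+\frac{\sigma^2}{\delta^2\epsilon^2}\Big)\log\frac{2+n}\beta\Big)\ \text{ samples},\qquad n=\frac{(1+M)^\rho}{\delta\epsilon^2}.$$

*Remark 5.10.* For constant $M$ and $\delta=\epsilon$, this is $\tilde O(\epsilon^{-7})$. The $O(\epsilon^{-9})$ bound of Zhang et al. (2025) is stated in expectation and gives violation $\epsilon^{3/2}$. For that tolerance, our bound is $\tilde O(\epsilon^{-17/2})$.

### 5.3. Lower Bounds

An oracle call returns the values and gradients of the sample functions at a point chosen by the algorithm. Each call uses a fresh sample or repeats an earlier one, according to a schedule fixed in advance. The algorithm may be randomized and may query any point.

**Theorem 5.11.** *Fix $L,\kappa,\Delta>0$, $\gamma\in(0,1/(2\kappa)]$ and $\rho\in[0,1]$. There are $c_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $e^{-1/\epsilon}\le\delta\le\epsilon_0$ and $\sigma\ge0$, and put*

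$$Q=\frac1{\delta\epsilon^2}\times\begin{cases}\epsilon^{-\rho/(1-\rho)},&\rho<1,\\ e^{c_0/\epsilon},&\rho=1.\end{cases}$$

*There is a dimension $d_x$ such that every algorithm making at most*

$$c_0\,\frac Q{\log Q}\Big(1+\frac{\sigma^2}{\delta^2\epsilon^2\log Q}\Big)\tag{4}$$

*calls fails, with probability at least $4/5$, to output an $(\epsilon,\delta)$-stationary point on some instance that satisfies Assumptions 5.1–5.5 and 5.8. The instance has these further properties:*

- *$d_y=1$, $g$ is bounded below, and $g(x,\cdot)$ is coercive for every $x$.*
- *$\nabla f$ and $\nabla_2g$ are $L$-Lipschitz, and $g$ is jointly $\kappa$-weakly convex.*
- *$\bar y$ minimizes $g(x^0,\cdot)$, and the oracle for $f$ is exact. If $\sigma=0$, the oracle for $g$ is also exact.*

*Remark 5.12.* These instances also satisfy the assumptions of Zhang et al. (2025), with all their smoothness constants equal to $L$. Hence their $O(\epsilon^{-4})$ bound cannot be made independent of $M$ when $\rho>1/2$, by any algorithm. The same holds for $O(\epsilon^{-9})$ when $\rho>2/3$. For every $\rho<1$, Theorem 5.6 is optimal up to one logarithmic factor and Theorem 5.9 up to three.

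## 6. Conclusion

For $\rho<1$, the complexity of finding an $(\epsilon,\delta)$-stationary point is

$$\tilde\Theta\Big(\delta^{-1}\epsilon^{-2-\rho/(1-\rho)}\big(1+\sigma^2\delta^{-2}\epsilon^{-2}\big)\Big)$$

throughout the range of Theorem 5.11. For $\rho=1$ it is exponential in $1/\epsilon$. The exponent is governed only by the generalized smoothness of $\nabla_1g$. Removing the logarithmic gaps and determining the complexity in fixed dimension remain open.

## A. Appendix

We begin with three lemmas for the upper bounds. Put

$$r=\frac1{2L},\qquad e_\theta=\frac{\epsilon}{16c\ell},\qquad P=f+ch,\qquad\Lambda(u)=(1+\|\nabla_1g(u)\|)^\rho,$$

and let $\mathcal S=\{u:P(u)\le f^*+2\Delta\}$. On $\mathcal S$ we have $h\le\delta$ and $f\le f^*+2\Delta$. Since $\delta\le\delta_0$, $\epsilon\le1$ and $A\ge2$,

$$c\ge1,\quad 2\sqrt{\gamma\delta}\le \frac r4,\quad 2\sqrt{\frac\delta\gamma}\le1,\quad e_\theta\le \frac r4,\quad e_g\le\frac{\epsilon_1}4\le\frac14.\tag{5}$$

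**Lemma A.1.** *Let $\mathcal V$ be $(L,\rho)$-Lipschitz and let $w=1+\|\mathcal V\|$. Then $w(u')\le w(u)e^{L\|u'-u\|}$. If $\rho<1$, also*

$$w(u')^{1-\rho}\le w(u)^{1-\rho}+(1-\rho)L\|u'-u\|.$$

*In particular, $\mathcal V$ is $2Lw(u)^\rho$-Lipschitz on the ball of radius $5r/4$ about $u$.*

*Proof.* Along a unit-speed segment, $w$ is locally Lipschitz and $|w'|\le Lw^\rho\le Lw$ almost everywhere. Integrating gives both bounds. The last claim follows from $e^{5/8}<2$. ∎

**Lemma A.2.** *The function $h$ is continuously differentiable, and*

$$\nabla h(u)=\nabla g(x,y)-\nabla g(x,\theta^*(u)),\qquad\nabla_2g(x,\theta^*(u))=\frac{y-\theta^*(u)}\gamma,$$

$$\frac{\|y-\theta^*(u)\|^2}{4\gamma}\le h(u)\le\gamma\|\nabla_2g(u)\|^2.$$

*Proof.* The function $\phi_u(\theta)=g(x,\theta)+\|\theta-y\|^2/(2\gamma)$ is $\frac1{2\gamma}$-strongly convex, and $h(u)=\phi_u(y)-\min\phi_u$. This gives the optimality condition and both inequalities. It also gives

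$$\|\theta^*(u')-\theta^*(u)\|\le2\gamma\|\nabla\phi_{u'}(\theta^*(u))-\nabla\phi_u(\theta^*(u))\|.\tag{6}$$

So $\theta^*$ is continuous, and Danskin's theorem gives the gradient formula. ∎

In particular, $\nabla P(u)=D(u,\theta^*(u))$.

**Lemma A.3.** *Let $u\in\mathcal S$ and write $\theta^*=\theta^*(u)$.*

*(i) If $\|\theta-\theta^*\|\le r/2$, then*

$$\|D(u,\theta)-\nabla P(u)\|\le c\ell\|\theta-\theta^*\|,\qquad\|\hat{\mathcal T}(u,\theta)-\theta^*\|\le\Big(1-\frac1{2A^2}\Big)\|\theta-\theta^*\|+\frac{e_\theta}{4A^2}.$$

*(ii) If $\|u'-u\|\le r/(4A)$, then*

$$\|\theta^*(u')-\theta^*\|\le A\|u'-u\|,\qquad\|\nabla P(u')-\nabla P(u)\|\le Kc\Lambda(u)\|u'-u\|.$$

*Proof.* Let $\mathcal B$ be the ball of radius $r$ about $(x,\theta^*)$. By Lemma A.2 and (5), $\|y-\theta^*\|\le r/4$ and $\|\nabla_2g(x,\theta^*)\|\le1$. By Lemma A.1, on $\mathcal B$ the map $\nabla_2g$ is $4L$-Lipschitz and $\nabla_1g$ is $2L\Lambda(u)$-Lipschitz.

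Suppose $a=\|\nabla f(u)\|\ge1$. Then $\nabla f$ is $4La$-Lipschitz within distance $r$ of $u$. A step of length $1/(4L)$ along $-\nabla f(u)$ therefore lowers $f$ by at least $a/(8L)$, which forces $a\le16L\Delta$. So in all cases $\nabla f$ is $4L(1+8L\Delta)$-Lipschitz on $\mathcal B$.

(i) Take a unit vector $v$ and $0<t\le r/2$. On the ball $\|\theta-\theta^*\|\le r/2$, the function $\theta\mapsto g(x+tv,\theta)-g(x,\theta)$ has gradient norm at most $4Lt$. Dividing by $t$ and letting $t\to0$ shows that $\nabla_1g(x,\cdot)$ is $4L$-Lipschitz there, with no factor $\Lambda(u)$. This gives the first bound.

On the same ball, $\nabla\phi_u$ is $\ell$-Lipschitz and strongly monotone with modulus $\ell/A$. Hence

$$\|\mathcal T(u,\theta)-\theta^*\|^2\le\Big(1-\frac{2\eta\ell}A+\eta^2\ell^2\Big)\|\theta-\theta^*\|^2=\Big(1-\frac1{A^2}\Big)\|\theta-\theta^*\|^2.$$

The gradient error adds at most $\eta e_g=e_\theta/(4A^2)$.

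(ii) The first bound follows from (6). It shows that $u'$ and $(x',\theta^*(u'))$ lie in $\mathcal B$. Comparing the terms of $D$, the difference of the gradients of $P$ is at most $\|u'-u\|$ times

$$4L(1+8L\Delta)+c\Big(2L\Lambda(u)(2+A)+4L+\frac{1+A}\gamma\Big)\le Kc\Lambda(u).\qquad∎$$

### A.1. Deterministic Setting

**Proof of Theorem 5.6.**

*Step 1 of the algorithm.* Consider a warm-start step, and put $a=\|\nabla_2g(x^0,y)\|$ and $s=\|v\|-\epsilon_1/4$. The derivative of $g(x^0,\cdot)$ along $v/\|v\|$ is at least $s$. Since $\|v\|>3\epsilon_1/4$, we have $s\ge\max\{\epsilon_1,a\}/2$, and so $1+a\le4s/\epsilon_1$. By Lemma A.1, the step lowers $g(x^0,\cdot)$ by at least

$$\frac{\epsilon_1s}{8L}-L(1+a)\frac{\epsilon_1^2}{64L^2}\ge\frac{\epsilon_1s}{16L}\ge\frac{\epsilon_1^2}{32L}.$$

By Assumption 5.5, there are at most $64\gamma L\Delta/\delta$ such steps. At the end, $\|\nabla_2g(u^0)\|\le\epsilon_1$, so $h(u^0)\le\delta/2$. Assumption 5.5 now gives $u^0\in\mathcal S$ and $\|\nabla_1g(u^0)\|\le\Delta$.

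*Step 2 of the algorithm.* The tracking error starts at most $r/4$. By Lemma A.3(i) it stays at most $r/4$, and after $J$ steps it is at most $e^{-J/(2A^2)}r/4+e_\theta/2$. The prescribed $J$ gives $\|\theta^0-\theta^*(u^0)\|\le e_\theta$.

*Step 3 of the algorithm.* We prove by induction that

$$u^t\in\mathcal S,\qquad\|\theta^t-\theta^*(u^t)\|\le e_\theta.\tag{7}$$

Given (7), Lemma A.3(i) yields

$$\|d^t-\nabla P(u^t)\|\le e_f+2ce_g+c\ell e_\theta\le\epsilon/4.$$

If the algorithm stops, then $R_c(u^t)\le\epsilon$, and (7) gives the other two guarantees.

Otherwise $\langle\nabla P(u^t),d^t/\|d^t\|\rangle\ge\epsilon/2$. By (5), the quantity $(1+\|\hat\nabla_1g(u^t)\|)^\rho$ is within a factor $2$ of $\Lambda(u^t)$. Therefore

$$\frac{\alpha\epsilon}{2c\Lambda(u^t)}\le\alpha_t\le\min\Big\{\frac\epsilon{2Kc\Lambda(u^t)},\ \frac{e_\theta}{4A^3}\Big\}.\tag{8}$$

Lemma A.3 now gives

$$P(u^{t+1})\le P(u^t)-\frac{\epsilon\alpha_t}2+\frac{Kc\Lambda(u^t)\alpha_t^2}2\le P(u^t)-\frac{\epsilon\alpha_t}4,$$

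$$\|\theta^{t+1}-\theta^*(u^{t+1})\|\le\Big(1-\frac1{2A^2}\Big)e_\theta+\frac{e_\theta}{4A^2}+A\alpha_t\le e_\theta.$$

This completes the induction.

Summing the decreases of $P$ gives $\sum_t\alpha_t\le8\Delta/\epsilon$. Thus $\|u^t-u^0\|\le8\Delta/\epsilon$ for every $t$, and Lemma A.1 gives (3). By (8), the number of steps is at most $16\Delta c(1+M)^\rho/(\alpha\epsilon^2)$. Each uses a bounded number of estimates, and Steps 1 and 2 cost $O(\delta^{-1}+\log\frac1\epsilon)$. ∎

### A.2. Stochastic Setting

**Proof of Theorem 5.9.** Condition on the history before the $k$-th estimate. Call a batch mean good if it is within $e/3$ of the true gradient. By Chebyshev's inequality, each mean is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good except with probability $\exp(-J_k/8)\le\beta/(2k^2)$.

When more than half are good, every good mean is eligible for selection. Every eligible mean is within $2e/3$ of a good one, so its error is at most $e$.

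Since $\sum_k\beta/(2k^2)<\beta$, all estimates meet their targets with probability at least $1-\beta$. On this event Theorem 5.6 applies. The sample count follows from $e_f\ge e_g=\epsilon\delta/(128A\Delta)$. ∎

### A.3. Lower Bounds

We first build a single-level hard function with bounded gradient. We then place it in a region where $\nabla_1g$ is large, so that large curvature is allowed, and force every stationary point into that region.

Symbols introduced here are local to this subsection. Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$.

#### A chain with bounded gradient

In this part, $C$ denotes absolute constants and $N$ is an integer larger than a suitable absolute constant. Put $b=\sqrt{\log N}$ and $\tau=e^{-5}/\sqrt N$. For $z\in\mathbb R^N$, define

$$m_0(z)=1,\qquad m_i(z)=\sum_{l\ge i}(|z_l|-\tau)_+^2\quad(1\le i\le N).$$

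We write $z_{<k}$ and $z_{\ge k}$ for $z$ with the other coordinates set to zero. By the triangle inequality,

$$m_i(z)<1\quad\Longrightarrow\quad\|z_{\ge i}\|\le2.\tag{9}$$

Let $\Gamma(m)=S(1+\frac18\log m)$, with $\Gamma(0)=0$. Then $\Gamma=0$ on $[0,e^{-8}]$, $\Gamma=1$ on $[1,\infty)$, and $0\le m\Gamma'(m)\le1/4$. For $j\in\{0,1\}$, define $\psi^j:\mathbb R^N\to\mathbb R^N$ by

$$\psi^j_i(z)=z_i\,\Gamma(m_{i-j}(z)).$$

**Lemma A.4.** *(i) $\|\psi^j(z)-z\|\le2$. The Jacobian of $\psi^j$ is bounded by $C$ and is $C$-Lipschitz.*

*(ii) On the open set $\{z:|z_i|<\tau\text{ for all }i>k\}$, the map $\psi^j$ depends only on the first $k+j$ coordinates.*

*Proof.* (i) The set $I=\{i:m_{i-j}(z)<1\}$ is a terminal interval, and $\|z_I\|\le2$ by (9). For $i\notin I$, the factor $\Gamma$ equals $1$ and its derivatives vanish. This gives the first claim.

For $i\in I$ and a unit vector $v$, the function $m=m_{i-j}$ satisfies $|\partial_vm|\le2$. Off the hyperplanes $z_l=\pm\tau$, it also satisfies $|\partial_v^2m|\le2$. We have

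$$\partial_v\psi^j_i=v_i\Gamma+z_i\Gamma'\partial_vm,\qquad\partial_v^2\psi^j_i=2v_i\Gamma'\partial_vm+z_i\big(\Gamma''(\partial_vm)^2+\Gamma'\partial_v^2m\big).$$

For every $i$, both are at most $C(|v_i|+|z_i|\mathbf 1_{i\in I})$ in absolute value. Summing squares bounds the first and second derivatives of $\psi^j$. Since $\psi^j$ is $C^1$ across the hyperplanes, (i) follows.

(ii) On this set, every $m_i$ depends only on the first $k$ coordinates, and $m_i=0$ for $i>k$. So $\psi_i^j=0$ for $i>k+j$. ∎

Let $\varphi(t)=S(t)\sqrt{t_+}$, which is smooth and nondecreasing. Define a curve in $\mathbb R^N$ by $p_i(s)=\varphi(s/b-i)$. For $t\ge0$ we have $\varphi'(t)^2\le C/(1+t)$ and $\varphi''(t)^2\le C/(1+t)^3$. By the choice of $b$, it follows that $\|p'\|,\|p''\|\le C$.

For an absolute constant $H\ge2$, put

$$\Psi^j(s,z)=\sqrt{H^2+\|\psi^j(z)-p(s)\|^2}.$$

By Lemma A.4, $\|\nabla\Psi^j\|\le C$, $\operatorname{Lip}(\nabla\Psi^j)\le C$ and $|\Psi^1-\Psi^0|\le4$.

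The next lemma says that when the $z$-gradient is small, $b\,\partial_s\Psi^1$ stays away from $1/8$.

**Lemma A.5.** *There are absolute constants $H$ and $c_1>0$ with the following property. Suppose $s\le bN$, $|z_i|<\tau$ for all $i>N/4$, and $\|\nabla_z\Psi^1(s,z)\|\le c_1/b$. Then one of the following holds:*

*(a) $b\,\partial_s\Psi^1\le1/80$ and $s\le bN/2$;*

*(b) $b\,\partial_s\Psi^1\ge1/4$.*

*Proof.* Write $\Psi=\Psi^1$, $\psi=\psi^1$ and $d=p(s)-\psi(z)$. Let $k=\min\{i\ge1:m_i(z)<1\}$. Then $k\le N/4+1$ and $\|\psi_{\ge k}\|\le2$.

For $i\le k$, we have $\psi_i=z_i$ and $\nabla\psi_i$ is the $i$-th coordinate vector. For $i>k$, the function $\psi_i$ depends only on $z_{\ge i-1}$. Hence

$$\partial_{z_i}\Psi=-\frac{d_i}\Psi\quad(i<k),\qquad\partial_{z_k}\Psi=-\frac{d_k+\vartheta d_{k+1}}\Psi,\qquad\vartheta=\partial_{z_k}\psi_{k+1}.\tag{10}$$

If $\Gamma'(m_k)\ne0$, then $2\tau\le e^{-4}\le\sqrt{m_k}$. Using $|z_{k+1}|\le(|z_{k+1}|-\tau)_++\tau$, we get

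$$|\vartheta|=2|z_{k+1}|(|z_k|-\tau)_+\Gamma'(m_k)\le(m_k+2\tau\sqrt{m_k})\,\Gamma'(m_k)\le\tfrac12.$$

By (10), $\|d_{<k}\|\le c_1\Psi/b$. Put $n=s/b-k$. Since $\partial_s\Psi=\langle d,p'\rangle/\Psi$,

$$\Big|b\,\partial_s\Psi-\frac\Sigma\Psi\Big|\le Cc_1,\qquad\Sigma=\sum_{0\le i<n}\big(\varphi(n-i)-\psi_{k+i}\big)\varphi'(n-i).\tag{11}$$

All indices $k+i$ in this sum are at most $N$, because $s\le bN$.

*Case $n\le64$.* Here $|\Sigma|\le C$, so $b\,\partial_s\Psi\le C/H+Cc_1$. This is at most $1/80$ when $H$ is large and $c_1$ is small. Fix such an $H$. Also $s/b\le N/4+65\le N/2$, so (a) holds.

*Case $n>64$.* Here $p_k>8$ and $0\le p_{k+1}\le p_k$, so

$$|d_k+\vartheta d_{k+1}|\ge(p_k-2)-\tfrac12(p_k+2)\ge1.$$

By (10), $\Psi\ge1/c_1$. For small $c_1$, this gives $H^2+\|d_{<k}\|^2\le c_1^2(H^2+1)\Psi^2\le\Psi^2/6$. Since $\|p_{\ge k}\|^2\le(n+1)^2/2$, we obtain

$$\Psi\le1.1\,\|d_{\ge k}\|\le1.1\Big(2+\frac{n+1}{\sqrt2}\Big)\le n.$$

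In particular, $n\ge1/c_1$.

The product $\varphi\varphi'$ is nonnegative and equals $1/2$ on $[1,\infty)$. By Cauchy–Schwarz,

$$\Sigma\ge\frac{n-1}2-C\sqrt{\log n}\ge\frac n3$$

when $c_1$ is small. Now (11) gives $b\,\partial_s\Psi\ge1/3-Cc_1\ge1/4$, which is (b). ∎

Let $U\in\mathbb R^{N'\times N}$ have orthonormal columns $U_1,\dots,U_N$. For $w=(s,Z)\in\mathbb R^{1+N'}$, define

$$\Phi^j(w)=S\Big(2-\frac s{bN}\Big)\,S\Big(3-\frac{\|Z\|}{10N}\Big)\,\Psi^j(s,U^\top Z),$$

$$\Xi(w)=-\frac s{8b}+\frac{C_1}N\Big[\Big(s-\frac{bN}2\Big)_+^2+(\|Z\|-10N)_+^2\Big].$$

On the support of the two cutoffs, $\Psi^j\le CN$. Their first and second derivatives are $O(1/N)$ and $O(1/N^2)$. So for an absolute constant $C_2\ge1$,

$$0\le\Phi^j\le C_2N,\qquad\|\nabla\Phi^j\|\le C_2,\qquad\operatorname{Lip}(\nabla\Phi^j)\le C_2,\qquad|\Phi^1-\Phi^0|\le4.$$

Take $C_1=5C_2+2$. Then $\Xi(0)=0$, $\Xi\ge-N$ and $\operatorname{Lip}(\nabla\Xi)\le2C_1/N$.

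Call $w$ **blocked** if $\|Z\|>30N$, or if $|\langle U_i,Z\rangle|<\tau$ for all $i>N/4$.

**Lemma A.6.** *Let $c_2=\min\{c_1/3,1/16\}$. For every blocked $w$ and every $\omega\in[1,5]$,*

$$\|\omega\nabla\Phi^1(w)+\nabla\Xi(w)\|\ge c_2/b.$$

*Proof.* If $s\ge bN$ or $\|Z\|\ge20N$, then $\|\nabla\Xi\|\ge5C_2+1$ and the claim follows.

Otherwise both cutoffs equal $1$ near $w$. With $z=U^\top Z$, the $Z$-component of the vector is

$$E=\omega U\nabla_z\Psi^1+\beta Z,$$

where $\beta\ge0$, and $\beta=0$ unless $\|Z\|>10N$.

Suppose $\|z\|\ge5N$, and let $k$ be as in Lemma A.5. We have $\|p(s)\|\le N$ and $\|z_{<k}\|\ge\|z\|-2$. The identities (10) do not require a small gradient, so

$$\Big\langle E,\frac{Uz_{<k}}{\|z_{<k}\|}\Big\rangle\ge\frac{\|z_{<k}\|-N}{\Psi^1}\ge\frac{\|z\|-2N}{\|z\|+2N}\ge\frac37.$$

Suppose instead that $\|z\|<5N$. We may assume $\|E\|\le c_2/b$. If $\beta>0$, the component of $Z$ orthogonal to the range of $U$ has norm at least $\|Z\|/2$. Thus $\beta\|Z\|\le2\|E\|$ in either case, and $\|\nabla_z\Psi^1\|\le3\|E\|\le c_1/b$.

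Lemma A.5 now applies. In case (a), $b(\omega\partial_s\Psi^1+\partial_s\Xi)\le5/80-1/8=-1/16$. In case (b), the same quantity is at least $1/4-1/8$. ∎

#### The bilevel instance

From now on, constants may depend on $L,\kappa,\gamma,\Delta,\rho$, and $\epsilon_0$ is sufficiently small. Set

$$\iota=\min\Big\{1,\frac L{10},\frac\kappa2\Big\},\qquad\Delta_1=\frac\Delta{30},\qquad\varsigma=\Delta_1\min\Big\{\frac1{30},\frac{\iota\gamma}6\Big\},$$

$$X=\frac{\Delta_1}\epsilon,\qquad W=\sqrt{\gamma\delta},\qquad B=\frac{2\delta}{\Delta_1},\qquad\mu=\frac{\epsilon B}{\iota W}\le1.$$

Put $\nu=2b\epsilon/c_2$ and $\varrho=\varsigma/(C_2\nu N)$. Rescale the chain by $\hat\Phi^j(w)=\nu\varrho\,\Phi^j(w/\varrho)$ and $\hat\Xi(w)=\nu\varrho\,\Xi(w/\varrho)$. Then

$$\begin{gathered}0\le\hat\Phi^j\le\varsigma,\qquad\|\nabla\hat\Phi^j\|\le Cb\epsilon,\qquad\operatorname{Lip}(\nabla\hat\Phi^j)\le Cb^2\epsilon^2N,\\ |\hat\Phi^1-\hat\Phi^0|\le C/N,\qquad\hat\Xi\ge-\varsigma,\qquad\operatorname{Lip}(\nabla\hat\Xi)\le Cb^2\epsilon^2.\end{gathered}\tag{12}$$

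By Lemma A.6,

$$\|\omega\nabla\hat\Phi^1(w)+\nabla\hat\Xi(w)\|\ge2\epsilon\quad\text{if }\omega\in[1,5]\text{ and }w/\varrho\text{ is blocked}.\tag{13}$$

The variables are $y\in\mathbb R$ and $x=(x_1,x_2,w_1,w_2,w_3)$, where $x_1,x_2\in\mathbb R$ and $w_l\in\mathbb R^{1+N'}$. Write $\bar x=(x_1,w_1,w_2,w_3)$.

Let $\chi$ solve $\chi'=\iota(1+\chi)^\rho$ with $\chi(0)=0$, and put

$$a(\bar x)=\int_0^{\|\bar x\|}\chi(t)\,dt,\qquad\lambda=\frac{\chi(X)}X.$$

The function $\chi$ is convex. Hence, for $t=\|\bar x\|>0$,

$$\|\nabla a\|=\chi(t),\qquad\frac{\chi(t)}tI\preceq\nabla^2a\preceq\chi'(t)I.\tag{14}$$

Solving the differential equation gives $\iota\le\lambda\le e^X$, together with

$$\lambda\ge((1-\rho)\iota)^{1/(1-\rho)}X^{\rho/(1-\rho)}\quad(\rho<1),\qquad\lambda\ge\iota e^{\iota X/2}\quad(\rho=1).\tag{15}$$

Define $V$ by $V(0)=0$ and $V'(t)=-4\epsilon S(3-t/X)$. The instance, started at the origin, is

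$$q^j(x,y)=B\,S\Big(\frac{x_1}X-1\Big)\sum_{l=1}^3\hat\Phi^j(w_l)\sin\Big(\frac yW+\frac{2\pi l}3\Big),$$

$$g(x,y)=a(\bar x)+\frac\iota2(x_2+\mu y)^2+q^1(x,y),$$

$$f(x,y)=V(x_1)+V(x_2)+\frac\iota2y^2+\sum_{l=1}^3\hat\Xi(w_l).$$

All gradients are locally Lipschitz, so it suffices to bound second derivatives almost everywhere. By (12), for a constant $C_3\ge1$,

$$\begin{gathered}\|\nabla_xq^j\|\le C\delta b\epsilon,\qquad\|\nabla_x\partial_yq^j\|\le C\sqrt\delta\,b\epsilon,\\ |\partial_y^2q^j|\le\frac{3B\varsigma}{W^2}\le\iota,\qquad\|\nabla_x^2q^j\|\le C_3\delta\epsilon^2N\log N.\end{gathered}\tag{16}$$

Choose $N$ as the largest integer with $C_3\delta\epsilon^2N\log N\le\lambda$. Then $N$ is as large as required above, and

$$N\log N=\Theta\big(\lambda\,\delta^{-1}\epsilon^{-2}\big).\tag{17}$$

Since $\lambda\le e^X$ and $\delta\ge e^{-1/\epsilon}$, we have $b^2\le C/\epsilon$. Thus $b\epsilon\le C\sqrt\epsilon$. In particular, $\|\nabla_xq^j\|\le1/2$ and $\|\nabla_x\partial_yq^j\|\le\iota$.

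**Lemma A.7.** *For every $U$, the pair $(f,g)$ satisfies Assumptions 5.1–5.5 and has the structural properties listed in Theorem 5.11.*

*Proof.* We have $f(0)=0$ and $f\ge-24\Delta_1-3\varsigma\ge-\Delta$. The blocks of $f$ have curvature at most $8\epsilon/X$, $\iota$ and $C\epsilon$, so $\nabla f$ is $L$-Lipschitz.

Since $|q^1|\le3B\varsigma$, the function $g$ is bounded below and $g(x,\cdot)$ is coercive. Also $g(0,y)=\iota\mu^2y^2/2$ and $\nabla_1g(0,0)=0$. The level set in Assumption 5.5 is therefore $\{0\}$, and that assumption holds.

The term $q^1$ vanishes unless $x_1>X$. In that region, (14) gives $\nabla^2a\succeq\lambda I$, while $\|\nabla_x^2q^1\|\le\lambda$. So the $xx$-block of the Hessian of $a+q^1$ is positive semidefinite. The remaining blocks together have norm at most $2\iota\le\kappa$. Hence $g$ is jointly $\kappa$-weakly convex. By (16), $\nabla_2g$ is $4\iota$-Lipschitz.

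Finally, put $t=\|\bar x\|$. The Jacobian of $\nabla_1g$ has norm at most

$$2\chi'(t)+3\iota\le5\iota(1+\chi(t))^\rho.$$

The $\bar x$-component of $\nabla_1g$ has norm at least $\chi(t)-1/2$, so $1+\chi(t)\le2(1+\|\nabla_1g\|)$. The Jacobian is therefore bounded by $L(1+\|\nabla_1g\|)^\rho$, and $\nabla_1g$ is $(L,\rho)$-Lipschitz. ∎

**Lemma A.8.** *If $w_1/\varrho$, $w_2/\varrho$ and $w_3/\varrho$ are all blocked, then $(x,y)$ is not $(\epsilon,\delta)$-stationary.*

*Proof.* Suppose that $h(u)\le\delta$ and $R_c(u)\le\epsilon$ for some $c\ge0$. Put

$$\theta=\theta^*(u),\qquad\Omega=\frac{cB(y-\theta)}W.$$

By Lemma A.2, $|y-\theta|\le2W$ and $\nabla h(u)=\nabla g(x,y)-\nabla g(x,\theta)$. The term $a$ cancels in this difference. We examine the components of the residual in turn.

*The $x_2$-component* gives

$$|V'(x_2)+\epsilon\Omega|\le\epsilon,\tag{18}$$

so $|\Omega|\le5$.

*The $y$-component* gives $\iota|y|\le\epsilon+2\iota c|y-\theta|$, because $\partial_yg(x,\cdot)$ is $2\iota$-Lipschitz. Hence

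$$\mu|\theta|\le\mu\Big(\frac\epsilon\iota+\frac{10W}B+2W\Big)\le C\epsilon\le1.$$

The optimality condition for $\theta$ reads $\iota\mu(x_2+\mu\theta)+\partial_yq^1(x,\theta)=(y-\theta)/\gamma$. Multiplying it by $W/B$ gives

$$\epsilon|x_2+\mu\theta|\le\frac{2\delta}B+3\varsigma\le1.1\Delta_1.$$

Therefore $x_2\le1.1X+1\le2X$, and $V'(x_2)=-4\epsilon$. Now (18) gives $\Omega\in[3,5]$.

*The $x_1$-component.* We have $c|\partial_{x_1}h|\le6\varsigma\Omega/X\le\epsilon$. So $|V'(x_1)|\le2\epsilon$, which forces $x_1>2X$. In particular, $S(x_1/X-1)=1$.

*The $w_l$-component* is therefore $\omega_l\nabla\hat\Phi^1(w_l)+\nabla\hat\Xi(w_l)$, where

$$\omega_l=\Omega\,\frac{\sin v}v\,\cos\Big(\frac{y+\theta}{2W}+\frac{2\pi l}3\Big),\qquad v=\frac{y-\theta}{2W}\in(0,1].$$

One of the three cosines is at least $1/2$, and $4/5\le(\sin v)/v\le1$. For that $l$ we have $\omega_l\in[1,5]$. By (13), this component has norm at least $2\epsilon$, a contradiction. ∎

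#### Proof of Theorem 5.11

The function $f$ does not depend on $U$, so we may reveal it completely. For $\zeta\sim\mathrm{Bernoulli}(\varpi)$, define

$$G(u;\zeta)=g(u)+\Big(\frac\zeta\varpi-1\Big)\big(q^1(u)-q^0(u)\big).$$

This oracle is unbiased. When $\zeta=0$, it depends on $U$ only through $\Phi^0$.

By (16), $\|\nabla_x(q^1-q^0)\|\le C\delta b\epsilon$. By (17), $Nb\ge\sqrt{N\log N}\ge1/(C\epsilon\sqrt\delta)$. Together with (12), this gives

$$|\partial_y(q^1-q^0)|\le\frac{C\sqrt\delta}N\le C\delta b\epsilon.$$

The variance is thus at most $(1/\varpi-1)\,C_4\delta^2\epsilon^2b^2$ for a constant $C_4$. So Assumption 5.8 holds with

$$\frac1\varpi=1+\frac{\sigma^2}{C_4\delta^2\epsilon^2b^2}.$$

If $\sigma=0$, then $\varpi=1$ and the oracle is exact.

Consider an algorithm that makes $T=\lfloor N/(40\varpi)\rfloor$ calls, and regard its output as query $T+1$. Draw $U$ uniformly among matrices with orthonormal columns. Let $\zeta_t$ be the sample used in call $t$, and put $k_t=\zeta_1+\dots+\zeta_t$, with $k_0=0$. Then $\mathbb Ek_T\le N/40$, even if samples are repeated. By Markov's inequality,

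$$\mathbb P(k_T>N/4)\le1/10.$$

Define an auxiliary run with the same samples and the same internal randomness. In it, call $t$ is answered after setting the columns $U_i$ with $i>k_t$ to zero.

Condition on the samples and the internal randomness. Query $t$ of the auxiliary run is then a function of the first $k_{t-1}$ columns. Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $N'-N$. Let $Z$ be the vector part of one of the three rescaled blocks $w_l/\varrho$ of this query. For $i>k_{t-1}$, Markov's inequality gives

$$\mathbb P\big(\|Z\|\le30N\text{ and }|\langle U_i,Z\rangle|\ge\tau\big)\le\frac{900N^2}{(N'-N)\tau^2}.$$

There are at most $3(T+1)N$ such events. Choose $N'$, depending only on $N$ and $T$, so that their union has probability at most $1/10$.

Outside this union, the auxiliary answers equal the true answers. Indeed, both $\Phi^0$ and $\Phi^1$ vanish near a block with $\|Z\|>30N$. Near any other block, Lemma A.4(ii) shows that $\Phi^j$ depends only on the first $k_{t-1}+j$ columns. Hence $G(\cdot\,;\zeta_t)$ depends, near query $t$, only on the first $k_t$ columns. By induction on $t$, the true and auxiliary runs coincide.

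If also $k_T\le N/4$, all three rescaled blocks of the output are blocked. By Lemma A.8, the output is not $(\epsilon,\delta)$-stationary. This happens with probability at least $4/5$ for random $U$, and hence for some fixed $U$. By Lemma A.7, that instance is admissible.

Finally, (15) and (17) show that $N/(40\varpi)$ is at least the quantity (4) when $c_0$ is small enough. ∎
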